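# On the Growth of Max Regret Ratios under Rescaling, for Linear, Multilinear and GAI Preference Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a user's utility function over several objectives is only partly known, alternatives are often compared by their max regret. This comparison depends on the units of the objectives. For weighted average models, Wilson (ECAI 2023) characterised when a change of units can make the ratio of two max regrets arbitrarily large, and raised the problem of treating MAUT and GAI models. We extend the characterisation to multilinear models and to GAI models with concave factors, and we determine how fast the ratio grows. If each unit can change by a factor of at most $\kappa$, the worst ratio is asymptotic to $c\kappa^\theta$. For multilinear models, $\theta$ is an $\ell_1$-distance between two polytopes, and can be any non-negative rational number. For concave GAI models it is $0$ or $1$. For weighted averages we also find the exact supremum of the ratio and the constant $c$, and we give algorithms with matching conditional lower bounds.

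## 1 Introduction

Max regret is the largest loss of utility that choosing an alternative can cause, over the utility functions compatible with what the user has said. To keep it finite, these functions have to be normalised, and the normalisation depends on the units of the objectives. Two analysts with the same information can therefore make different recommendations.

Wilson [18] studied this effect for weighted averages. His Theorem 2 says that the ratio of the max regret of $\alpha$ to that of $\gamma$ is unbounded over rescalings exactly when some set $Y$ of objectives has the following property: $\gamma$ is optimal in every compatible model giving zero weight to $Y$, and $\alpha$ is not. The theorem does not say how large a bounded ratio can be, or how quickly an unbounded one grows. The extension to multi-attribute utility theory (MAUT) and to generalised additive independence (GAI) models is left open in [18, Section 8].

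**Contributions:** Let $\Phi(\kappa)$ be the largest ratio obtainable when every unit may change by a factor of at most $\kappa$. Our main result, Theorem 2, covers polynomial utility functions with non-negative coefficients, including multilinear ones. It shows that $\Phi(\kappa)\sim c\kappa^\theta$, gives a formula for $\theta$, and characterises unboundedness. Wilson's characterisation is the case of degree one. Theorem 3 does the same for the infinite-dimensional classes of concave additive and concave GAI models. For weighted averages, Theorem 4 gives the exact supremum of the ratio, and shows that an unbounded $\Phi$ eventually equals $s\kappa^2+b$, with $s$ in closed form. Theorem 5 shows that deciding unboundedness is NP-complete, and determines, under standard hypotheses, how the costs of this decision and of computing the supremum depend on the number of objectives.

**Related work:** Minimax regret is widely used in preference elicitation, including for GAI models [4, 5]; see [12] for additive and multilinear utility. The closest work is [18]. We take from it the view of rescaling as a change of normalisation, and the use of two-valued rescalings as witnesses. We know of no later strengthening of its Theorem 2.

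Several of our tools are classical. A ratio of two polynomials with positive coefficients is bounded exactly when their Newton polytopes are nested (see, e.g., [17, Proposition 3.2]). We use the same dominant-monomial estimate, but must compare minima of families of polynomials, which we do with the bottleneck duality of Edmonds and Fulkerson [8]. Replacing a concave utility function by a piecewise linear one goes back to Afriat [1]. Proposition 5 is a form of blocking duality [9]. The second reduction in Section 7 borrows the use of $k$-SUM from [16], and that of products of polygons from [13].

**Structure of the paper:** Section 2 shows why the known test fails for interacting objectives. Section 3 defines the models, and Section 4 reduces them to finitely many utility functions. Section 5 determines the growth rates. Sections 6 and 7 give exact values and complexity results for weighted averages. Section 8 discusses what remains open.

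## 2 Motivating Example

Suppose that there are three objectives, and that the user's utility function is
$$f(x)=a\,x_1+b\,x_2+c\,x_1x_3+d\,x_2x_3,$$
with unknown non-negative coefficients summing to one. The user is indifferent between $(1,1,0)$ and $(0,1,1)$, so $a=d$. The compatible models are then the convex combinations of
$$f_1=\tfrac12(x_1+x_2x_3),\qquad f_2=x_2,\qquad f_3=x_1x_3 .$$
The alternatives are $\alpha=(1,1,1)$ and $\gamma=(4,0,0)$. Under $f_1$, $\gamma$ is better by $1$. Under $f_2$ and $f_3$, $\alpha$ is better by $1$.

One could regard the four monomials as four objectives and apply Wilson's test. Giving zero weight to $x_2$ and $x_1x_3$ leaves only $f_1$. The test would therefore report that $\alpha$ can be made arbitrarily worse than $\gamma$.

In fact $\alpha$ is never worse. If the unit of objective $i$ is multiplied by $\sigma_i$, then (by Theorem 1 below) the max regrets of $\alpha$ and $\gamma$ become
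$$\frac{2}{\sigma_1+\sigma_2\sigma_3}\qquad\text{and}\qquad\frac{1}{\min(\sigma_2,\sigma_1\sigma_3)},$$
and $\min(\sigma_2,\sigma_1\sigma_3)\le\sqrt{\sigma_1\sigma_2\sigma_3}\le\frac12(\sigma_1+\sigma_2\sigma_3)$. The test fails because the four monomials cannot be rescaled independently.

## 3 Preference Models and Regret

Let $[p]=\{1,\dots,p\}$ index the objectives. We write $\mathbb R^p_\ge$ and $\mathbb R^p_+$ for the non-negative and the strictly positive vectors, $\mathbf 1_Y$ for the indicator vector of $Y\subseteq[p]$, and $\mathbf 1$ for $\mathbf 1_{[p]}$. The alternatives form a finite set $A\subseteq\mathbb R^p_\ge$. (For weighted averages, non-negativity can always be arranged by a translation.)

### 3.1 Two kinds of model

The user's utility function lies in a class $\mathcal F$ of one of the following kinds.

**Polynomial models:** Fix a finite set $M$ of non-zero vectors in $\{0,1,2,\dots\}^p$, and write $x^m=\prod_i x_i^{m_i}$. Then $\mathcal F$ consists of the functions $f_w(x)=\sum_{m\in M}w_mx^m$ with $w\ge0$. The *support* of $f_w$ is $\{m:w_m>0\}$. Weighted averages arise when $M$ is the set of unit vectors, and *multilinear* models when $M\subseteq\{0,1\}^p$.

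For a multilinear $f$ that is non-decreasing on $\mathbb R^p_\ge$ with $f(\mathbf 0)=0$, the condition $w\ge0$ is automatic. A negative coefficient $w_m$ would make $f(tm)$ negative for large $t$.

**Concave GAI models:** Fix subsets $I_1,\dots,I_\ell$ of $[p]$, possibly overlapping, and let $x[I_k]$ be the restriction of $x$ to $I_k$. Then $\mathcal F$ consists of the functions $f(x)=\sum_ku_k(x[I_k])$, where each $u_k:\mathbb R^{I_k}_\ge\to\mathbb R$ is concave and non-decreasing, with $u_k(\mathbf 0)=0$. Singleton sets $I_k$ give additive MAUT with unknown concave value functions.

Both kinds of class are closed under rescaling of the co-ordinates. Every non-zero member $f$ is positive at every $\sigma\in\mathbb R^p_+$. In the concave case, this is because $f(\sigma)\ge f(tx)\ge tf(x)$ for any $x$ and all small $t>0$.

**Input preferences:** The input $\Lambda$ is a finite set of constraints $\sum_jc_jf(x^{(j)})\ge0$, each a finite sum with real coefficients. These cover comparisons between outcomes and between lotteries. For polynomial models they can express every homogeneous linear inequality in $w$, since the monomials are linearly independent. Let $\mathcal F_\Lambda$ be the set of non-zero members of $\mathcal F$ satisfying $\Lambda$. We call these *compatible*, and assume that there is at least one.

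### 3.2 Regret and optimality

The regret of $\alpha\in A$ under $f$ is $D_f(\alpha)=\max_{\beta\in A}f(\beta)-f(\alpha)$. The max regret of $\alpha$ is the supremum of $D_f(\alpha)$ over compatible $f$ with $f(\mathbf 1)=1$. For weighted averages this normalisation says that the weights sum to one.

**Definition 1** *A polynomial model $f_w$ vanishes on $Y\subseteq M$ if $w_m=0$ for all $m\in Y$. A concave GAI model $f$ vanishes on $Y\subseteq[p]$ if $f(\mathbf 1_Y)=0$. In either case, $\mathrm{NO}(Y)$ is the set of $\alpha\in A$ such that $D_f(\alpha)=0$ for every compatible $f$ that vanishes on $Y$.*

If $Y\subseteq Y'$ then $\mathrm{NO}(Y)\subseteq\mathrm{NO}(Y')$. The members of $\mathrm{NO}(\emptyset)$ are the *necessarily optimal* alternatives.

## 4 Max Regret after Rescaling

A rescaling vector $\sigma\in\mathbb R^p_+$ replaces each outcome $x$ in $A$ and $\Lambda$ by $H_\sigma(x)=(x_1/\sigma_1,\dots,x_p/\sigma_p)$. Let $MR_\sigma(\alpha)$ be the max regret of $H_\sigma(\alpha)$ in the resulting problem. A function $g$ is compatible with the rescaled inputs exactly when $f=g\circ H_\sigma$ is in $\mathcal F_\Lambda$, and $g(\mathbf 1)=f(\sigma)$. Hence
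$$MR_\sigma(\alpha)=\sup_{f\in\mathcal F_\Lambda}\frac{D_f(\alpha)}{f(\sigma)}.\tag{1}$$
We first show that one finite set of functions suffices for all $\sigma$ simultaneously.

**Proposition 1** *There is a finite set $E\subseteq\mathcal F_\Lambda$ such that, for each $f\in\mathcal F_\Lambda$, some numbers $c_g\ge0$ satisfy $\sum_{g\in E}c_g\,g\le f$ everywhere, with equality on $A$. For polynomial models, equality holds everywhere. For concave GAI models, the members of $E$ are bounded, Lipschitz and piecewise linear with finitely many pieces.*

**Proof:** For polynomial models, take the extreme points of the polytope of compatible $f_w$ with $\sum_mw_m=1$.

For concave GAI models, let $X$ consist of $\mathbf 0$, the alternatives, and the outcomes occurring in $\Lambda$. Put $X_k=\{x[I_k]:x\in X\}$. For a vector $z=(z_1,\dots,z_\ell)$ with $z_k\in\mathbb R^{X_k}_\ge$, define
$$u^z_k(\xi)=\max\Big\{z_k\cdot\mu\ :\ \mu\in\mathbb R^{X_k}_\ge,\ \sum_{x\in X_k}\mu_x\le1,\ \sum_{x\in X_k}\mu_x\,x\le\xi\Big\},\tag{2}$$
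and $f^z(x)=\sum_ku_k^z(x[I_k])$. Each $u^z_k$ is bounded and non-decreasing. By linear programming duality it is a minimum of finitely many affine functions, so it is concave and Lipschitz. Also $u_k^z(x)\ge z_k(x)$ for $x\in X_k$.

Let $C$ be the set of $z\ge0$ such that:

- $z_k(\mathbf 0)=0$ for all $k$;
- $u^z_k(x)\le z_k(x)$ for all $k$ and all $x\in X_k$;
- the values $\sum_kz_k(x[I_k])$, for $x\in X$, satisfy $\Lambda$.

The second condition amounts to one linear inequality for each vertex of each of finitely many polytopes. Thus $C$ is a polyhedral cone. For non-zero $z\in C$, each $u_k^z$ agrees with $z_k$ on $X_k$, and so $f^z\in\mathcal F_\Lambda$.

Conversely, let $f\in\mathcal F_\Lambda$ have factors $u_k$, and let $z_k$ be the restriction of $u_k$ to $X_k$. Every $\mu$ that is feasible in (2) satisfies $z_k\cdot\mu\le u_k(\sum_x\mu_xx)\le u_k(\xi)$, so $u^z_k\le u_k$. Hence $z\in C$ and $f^z\le f$, with equality on $X$.

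It remains to decompose $f^z$. The vector $\xi$ occurs only on the right-hand side of the constraints in (2). So, up to scalar multiples, the edge directions of the feasible polytope belong to a finite set $\Delta_k$ that does not depend on $\xi$. Cut $C$ into closed polyhedral cones, called cells, by all the hyperplanes $z_k\cdot e=0$ with $e\in\Delta_k$.

Fix a cell, a point $z^\circ$ of its relative interior, an index $k$ and a vector $\xi$. Let $\mu$ be an optimal vertex of (2) for $z^\circ$. Each edge direction $e$ leaving $\mu$ has $z^\circ_k\cdot e\le0$. The linear function $z\mapsto z_k\cdot e$ does not take both signs on the cell, so it is non-positive throughout the cell. Thus $\mu$ is optimal for every $z$ in the cell.

It follows that $z\mapsto f^z$ is linear on each cell. We can therefore take $E$ to consist of the functions $f^z$, where $z$ runs over a finite set of non-zero generators of each cell. □

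We fix this set $E$, and define
$$E_\alpha=\{f\in E:D_f(\alpha)>0\},\qquad T(\alpha)=\{f/D_f(\alpha):f\in E_\alpha\}.$$
The next result extends Theorem 1 and Proposition 4 of [18] to both kinds of model.

**Theorem 1** *Let $\alpha\in A$.*

*(i) $\alpha\in\mathrm{NO}(Y)$ if and only if no member of $E_\alpha$ vanishes on $Y$.*

*(ii) If $\alpha$ is not necessarily optimal, then $1/MR_\sigma(\alpha)=\min_{f\in T(\alpha)}f(\sigma)$ for all $\sigma\in\mathbb R^p_+$.*

**Proof:** Let $f\in\mathcal F_\Lambda$, with $c_g$ as in Proposition 1. Equality on $A$ gives $D_f(\alpha)\le\sum_gc_gD_g(\alpha)$. If $f$ vanishes on $Y$, then so does every $g$ with $c_g>0$. If also $D_f(\alpha)>0$, then one of these $g$ is in $E_\alpha$. Since $E\subseteq\mathcal F_\Lambda$, this proves (i).

For (ii), put $R=\max_{g\in E_\alpha}D_g(\alpha)/g(\sigma)$. Then $D_f(\alpha)\le R\sum_gc_g\,g(\sigma)\le Rf(\sigma)$, so (1) gives $MR_\sigma(\alpha)=R$. □

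**Notation:** A necessarily optimal alternative has max regret zero under every rescaling. From now on we consider alternatives $\alpha$ and $\gamma$ that are not necessarily optimal, and write
$$r(\sigma)=\frac{MR_\sigma(\alpha)}{MR_\sigma(\gamma)}=\frac{\min_{g\in T(\gamma)}g(\sigma)}{\min_{f\in T(\alpha)}f(\sigma)},\qquad \Phi(\kappa)=\max_{\sigma\in[1/\kappa,\,\kappa]^p}r(\sigma)\quad(\kappa>1).\tag{3}$$
We write $F\asymp G$ if $F/G$ lies between positive constants that depend on the instance, but not on $\sigma$ or $\kappa$.

By (3), $r$ is continuous and semi-algebraic, so $\Phi$ is semi-algebraic. A positive semi-algebraic function on a half-line has a Puiseux expansion at infinity, and so is asymptotic to $c\kappa^q$ for some $c>0$ and rational $q$ [3, Section 3.3]. Consequently, $\Phi(\kappa)\asymp\kappa^\theta$ implies that $\Phi(\kappa)\sim c\kappa^\theta$ for some $c>0$.

## 5 Growth under Extreme Rescaling

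### 5.1 Polynomial models

For non-empty finite $S,S'\subseteq\mathbb R^p$, let $d(S,S')$ be the least $\ell_1$-distance between a point of $\operatorname{conv}S$ and a point of $\operatorname{conv}S'$. Since $\|u\|_1=\max_{y\in[-1,1]^p}u\cdot y$, the minimax theorem gives
$$d(S,S')=\max_{y\in[-1,1]^p}\Big(\min_{m\in S}m\cdot y-\max_{m\in S'}m\cdot y\Big).\tag{4}$$
We call $Y\subseteq M$ *separable* if $\operatorname{conv}Y$ and $\operatorname{conv}(M\setminus Y)$ are disjoint.

For $y\in\mathbb R^p$, let $h_f(y)$ be the maximum of $m\cdot y$ over the support of $f$. For $\beta\in\{\alpha,\gamma\}$, let $h_\beta(y)=\min_{f\in E_\beta}h_f(y)$. Bottleneck duality [8] gives two descriptions of this quantity.

**Proposition 2** *For $\beta\in\{\alpha,\gamma\}$ and $y\in\mathbb R^p$,*
$$h_\beta(y)=\min_{Z:\ \beta\notin\mathrm{NO}(Z)}\ \max_{m\in M\setminus Z}m\cdot y=\max_{Y:\ \beta\in\mathrm{NO}(Y)}\ \min_{m\in Y}m\cdot y .$$
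*All the sets $M\setminus Z$ and $Y$ occurring here are non-empty.*

**Proof:** By Theorem 1(i), $\beta\notin\mathrm{NO}(Z)$ exactly when $M\setminus Z$ contains the support of some member of $E_\beta$. This gives the first equality.

Likewise, $\beta\in\mathrm{NO}(Y)$ exactly when $Y$ meets the support of every member of the non-empty set $E_\beta$. Any such $Y$ has $\min_{m\in Y}m\cdot y\le h_\beta(y)$. The set $\{m\in M:m\cdot y\ge h_\beta(y)\}$ meets all these supports, and attains equality. □

We can now give the main result.

**Theorem 2** *For a polynomial model, let*
$$\theta=\max\big\{\,d(Y,\,M\setminus Z)\ :\ Y,Z\subseteq M,\ \ \gamma\in\mathrm{NO}(Y),\ \ \alpha\notin\mathrm{NO}(Z)\,\big\}.$$
*Then $\Phi(\kappa)\sim c\,\kappa^{\theta}$ as $\kappa\to\infty$, for some $c>0$. Moreover, the following are equivalent.*

*(a) $MR_\sigma(\alpha)/MR_\sigma(\gamma)$ is unbounded over $\sigma\in\mathbb R^p_+$.*

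*(b) $\theta>0$.*

*(c) Some separable $Y\subseteq M$ has $\gamma\in\mathrm{NO}(Y)$ and $\alpha\notin\mathrm{NO}(Y)$.*

**Proof:** Write $\sigma\in[1/\kappa,\kappa]^p$ as $\sigma_i=\kappa^{y_i}$ with $y\in[-1,1]^p$, so that $\sigma^m=\kappa^{m\cdot y}$. Among the members of $T(\alpha)\cup T(\gamma)$, let $a$ be the least positive coefficient and $b$ the greatest sum of coefficients. Each such member $f$ satisfies $a\kappa^{h_f(y)}\le f(\sigma)\le b\kappa^{h_f(y)}$. By (3),
$$\frac ab\,\kappa^{h_\gamma(y)-h_\alpha(y)}\ \le\ r(\sigma)\ \le\ \frac ba\,\kappa^{h_\gamma(y)-h_\alpha(y)} .$$
Apply the second expression of Proposition 2 to $\gamma$, and the first to $\alpha$. This gives
$$h_\gamma(y)-h_\alpha(y)=\max_{Y,Z}\Big(\min_{m\in Y}m\cdot y-\max_{m\in M\setminus Z}m\cdot y\Big),$$
with $Y$ and $Z$ ranging as in the statement. We maximise over $y$, exchange the two maxima, and use (4), to obtain $\max_y(h_\gamma(y)-h_\alpha(y))=\theta$. Hence
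$$\frac ab\,\kappa^\theta\le\Phi(\kappa)\le\frac ba\,\kappa^\theta\qquad\text{for all }\kappa>1 .$$
The asymptotic formula follows, as does the equivalence of (a) and (b).

If (c) holds, taking $Z=Y$ shows (b). Suppose that (b) holds, with $\theta$ attained by $Y$ and $Z$. By (4), there are $y$ and $t$ such that $m\cdot y\ge t$ on $Y$ and $m\cdot y<t$ on $M\setminus Z$. The set $Y'=\{m\in M:m\cdot y\ge t\}$ is separable, and $Y\subseteq Y'\subseteq Z$. Thus $\gamma\in\mathrm{NO}(Y')$ and $\alpha\notin\mathrm{NO}(Y')$, which is (c). □

For weighted averages, any two disjoint non-empty subsets of $M$ are at distance $2$. Every $Y$ is then separable, so (c) becomes Wilson's condition, and $\theta$ is $0$ or $2$.

**Example 1** *We return to Section 2, naming the elements of $M$ by their monomials. We have $\gamma\in\mathrm{NO}(Y)$ exactly when $Y\supseteq\{x_2,x_1x_3\}$, and $\alpha\notin\mathrm{NO}(Z)$ exactly when $M\setminus Z\supseteq\{x_1,x_2x_3\}$. Both convex hulls contain $(\frac12,\frac12,\frac12)$, so $\theta=0$. With $\alpha$ and $\gamma$ exchanged, the sets $\{x_1\}$ and $\{x_2\}$ give $\theta=2$. Direct calculation confirms this, since then $\Phi(\kappa)=\frac12(\kappa^2+\kappa)$.*

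### 5.2 Possible exponents of multilinear models

Every exponent $\theta$ is rational, as it is the value of a linear program with integer data. For multilinear models, a positive exponent is a distance between polytopes with non-zero $0/1$ vertices. We show that all such distances occur.

**Proposition 3** *For any disjoint non-empty $S,S'\subseteq\{0,1\}^p\setminus\{\mathbf 0\}$, there is a multilinear instance with $p$ objectives and $\theta=d(S,S')$.*

**Proof:** Choose $c_m>0$, for $m\in S$, such that $u=\sum_{m\in S}c_m\,m$ is not a multiple of any member of $S'$. This is possible because no member of $S$ is such a multiple, so only finitely many proper subspaces of $\mathbb R^S$ must be avoided.

Put $g=\sum_{m\in S}c_mx^m$ and $M=S\cup S'$. Let $\Lambda$ say that the restriction of $w$ to $S$ is proportional to $(c_m)$. Then $E$ consists of $g/g(\mathbf 1)$ and the monomials $x^m$ with $m\in S'$.

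The gradients of $g$ and $x^m$ at $\mathbf 1$ are $u$ and $m$. For $m\in S'$ these are linearly independent, so some point $\beta_m$ near $\mathbf 1$ has $(\beta_m)^m>1$ and $g(\beta_m)<g(\mathbf 1)$. Let $A$ consist of $\alpha=\mathbf 0$, $\gamma=\mathbf 1$ and the points $\beta_m$. Then $E_\alpha=E$ and $E_\gamma=\{x^m:m\in S'\}$.

Thus $\gamma\in\mathrm{NO}(Y)$ exactly when $Y\supseteq S'$. Also, $\alpha\notin\mathrm{NO}(Z)$ exactly when $M\setminus Z$ contains $S$ or meets $S'$. In the latter case $d(Y,M\setminus Z)=0$. Hence $\theta=d(S,S')$. □

We also need a result on threshold functions. Consider the partitions of $\{0,1\}^n$ into two non-empty parts with disjoint convex hulls. Let $\omega(n)$ be the least integer such that each of them is strictly separated by a hyperplane whose normal vector has integer entries of absolute value at most $\omega(n)$. Then $\omega(n)=n^{(1/2+o(1))n}$. The upper bound is classical [14], and the lower bound is due to Håstad [10] and Alon and Vũ [2].

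**Corollary 1** *Every non-negative rational number is the exponent $\theta$ of some multilinear instance. With $p$ objectives, the least positive exponent of a multilinear instance is $p^{-(1/2+o(1))p}$.*

**Proof:** Appending a co-ordinate equal to $1$ preserves distances. So, at the cost of one more objective, Proposition 3 also applies to sets containing $\mathbf 0$.

Example 1 gives exponent zero. For the other values we use a pair of polytopes from [7, Lemma 4.1]. In dimension $n+1$, let $S$ consist of the first $n$ unit vectors, and let $S'=\{\mathbf 0,\mathbf 1\}$. The points $(\frac1n,\dots,\frac1n,0)$ and $\frac1n\mathbf 1$ show that $d(S,S')\le\frac1n$. Taking $y=(\frac1n,\dots,\frac1n,-1)$ in (4) gives equality. Repeating each co-ordinate $k$ times gives distance $k/n$.

Next, two non-empty subsets of $\{0,1\}^p$ at positive distance extend to a partition as above. An integer normal vector separates the parts with a gap of at least $1$, so (4) shows that the distance is at least $1/\omega(p)$.

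Conversely, let $n=p-1$, and take a partition of $\{0,1\}^n$ that requires an entry of size $\omega(n)$. Let $\delta$ be the distance between its parts, attained in (4) by $y$. Rounding $(n+1)y/\delta$ to the nearest integer vector changes each dot product with a $0/1$ vector by at most $n/2$. The gap was $n+1$, so the rounded vector still separates the parts. Hence $\omega(n)\le(n+1)/\delta+\frac12$, which gives $\delta\le p^{-(1/2+o(1))p}$. □

### 5.3 Concave GAI models

For concave models, the role of the dominant monomial is played by
$$t_f(\sigma)=\max_{Y:\ f(\mathbf 1_Y)>0}\ \min\Big(1,\ \min_{i\in Y}\sigma_i\Big).$$
Let $Y_t=\{i:\sigma_i>t\}$. For $0<t<1$, we have $t_f(\sigma)>t$ exactly when $f(\mathbf 1_Y)>0$ for some $Y\subseteq Y_t$. Since $f$ is non-decreasing, this gives
$$t_f(\sigma)\le t\iff f\text{ vanishes on }Y_t\qquad(0<t<1).\tag{5}$$

**Proposition 4** *For each $f\in E$, we have $f(\sigma)\asymp t_f(\sigma)$ on $\mathbb R^p_+$.*

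**Proof:** Put $t=t_f(\sigma)$, and let $Y$ attain the maximum. Then $f(\sigma)\ge f(t\mathbf 1_Y)\ge t f(\mathbf 1_Y)$. There are finitely many sets $Y$, so this proves the lower bound.

If $t=1$, the upper bound holds because $f$ is bounded. If $t<1$, then $f(\mathbf 1_{Y_t})=0$ by (5). Obtain $\sigma'$ from $\sigma$ by setting the co-ordinates outside $Y_t$ to zero. For large $L\ge1$, monotonicity and concavity give $f(\sigma')\le f(L\mathbf 1_{Y_t})\le Lf(\mathbf 1_{Y_t})=0$. Since $\|\sigma-\sigma'\|_\infty\le t$ and $f$ is Lipschitz, $f(\sigma)=O(t)$. □

**Theorem 3** *For a concave GAI model, $MR_\sigma(\alpha)/MR_\sigma(\gamma)$ is unbounded over $\sigma\in\mathbb R^p_+$ if and only if some $Y\subseteq[p]$ has $\gamma\in\mathrm{NO}(Y)$ and $\alpha\notin\mathrm{NO}(Y)$. In that case $\Phi(\kappa)\sim c\,\kappa$ for some $c>0$.*

**Proof:** For $\beta\in\{\alpha,\gamma\}$, let $t_\beta=\min_{f\in E_\beta}t_f$. By (3) and Proposition 4, $r\asymp t_\gamma/t_\alpha$. On $[1/\kappa,\kappa]^p$, both $t_\alpha$ and $t_\gamma$ lie in $[1/\kappa,1]$, so $\Phi(\kappa)=O(\kappa)$.

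Suppose that such a set $Y$ exists. Let $\sigma$ equal $1$ on $Y$ and $1/\kappa$ elsewhere. By Theorem 1(i), no member of $E_\gamma$ vanishes on $Y$, so $t_\gamma(\sigma)=1$. Some member of $E_\alpha$ vanishes on $Y=Y_{1/\kappa}$, so $t_\alpha(\sigma)\le1/\kappa$ by (5). Hence $\Phi(\kappa)\asymp\kappa$.

Suppose that no such set exists. Take any $\sigma$, and put $t=t_\alpha(\sigma)$. If $t<1$, then (5) gives $\alpha\notin\mathrm{NO}(Y_t)$. It follows that $\gamma\notin\mathrm{NO}(Y_t)$, and so $t_\gamma(\sigma)\le t$, by Theorem 1(i) and (5). If $t=1$ this inequality is immediate. Thus $t_\gamma\le t_\alpha$ everywhere, and $r$ is bounded. □

**Example 2** *Let $\Lambda$ be empty, and let $A$ consist of $\alpha=(1,0)$ and $\gamma=(0,1)$. For concave additive models, $r(\sigma)=\min(\sigma_1,1)/\min(\sigma_2,1)$, and $\Phi(\kappa)=\kappa$. For weighted averages, $r(\sigma)=\sigma_1/\sigma_2$, and $\Phi(\kappa)=\kappa^2$. The larger class of models is here the less sensitive to the units.*

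## 6 Exact Values for Weighted Averages

We now consider weighted averages, identifying $f_w$ with $w\in\mathbb R^p_\ge$. Let $\rho=\sup_{\sigma\in\mathbb R^p_+}r(\sigma)$. In particular, $\rho\le1$ means that $\alpha$ has no greater max regret than $\gamma$, whatever the units.

**Proposition 5** *Let $w\in\mathbb R^p_\ge$ and $t\ge0$. Then $\min_{v\in T(\gamma)}v\cdot\sigma\le t\,w\cdot\sigma$ for all $\sigma\in\mathbb R^p_+$ if and only if some $v\in\operatorname{conv}T(\gamma)$ satisfies $v\le tw$.*

**Proof:** By continuity and homogeneity, the first condition says that $\max_\sigma\min_v(v-tw)\cdot\sigma\le0$, with $\sigma$ in the unit simplex and $v\in\operatorname{conv}T(\gamma)$. By the minimax theorem, the left side equals $\min_v\max_i(v_i-tw_i)$. □

**Theorem 4** *For weighted average models, with the convention $\min\emptyset=\infty$,*
$$\rho=\max_{w\in T(\alpha)}\ \min\{t\ge0\ :\ v\le tw\text{ for some }v\in\operatorname{conv}T(\gamma)\}.$$
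*Furthermore, let*
$$s=\max_{w\in T(\alpha)}\ \min_{v\in T(\gamma)}\ \frac{\sum_{i:\,w_i=0}v_i}{\sum_iw_i}.$$
*If $s>0$, there is a constant $b\ge0$ such that $\Phi(\kappa)=s\kappa^2+b$ for all sufficiently large $\kappa$. If $s=0$, then $\rho$ is finite and $\Phi(\kappa)=\rho-O(\kappa^{-2})$.*

**Proof:** By (3), $r=\max_{w\in T(\alpha)}r_w$, where $r_w(\sigma)=\min_{v\in T(\gamma)}\frac{v\cdot\sigma}{w\cdot\sigma}$. Proposition 5 gives the supremum of each $r_w$, and hence the formula for $\rho$.

Put $K=\kappa^2$. Multiplying $\sigma$ by a positive scalar does not change $r$, so $\Phi$ is the maximum of $r$ over $[1,K]^p$. For $\sigma$ in this box,
$$\frac{v\cdot\sigma}{w\cdot\sigma}\ \le\ K\,\frac{\sum_{i:\,w_i=0}v_i}{\sum_iw_i}+\max_{i:\,w_i>0}\frac{v_i}{w_i}.$$
If $\sigma_i=K$ where $w_i=0$, and $\sigma_i=1$ elsewhere, then the left side is at least the first term on the right, for every $v$. Therefore $sK\le\Phi\le sK+O(1)$.

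The maximum of $r_w$ over the box is the maximum of $t/(w\cdot\sigma)$ over the polytope
$$\{(\sigma,t)\ :\ 1\le\sigma_i\le K\text{ for all }i,\quad 0\le t\le v\cdot\sigma\text{ for all }v\in T(\gamma)\}.$$
A linear-fractional function with positive denominator attains its maximum at a vertex. Since $K$ occurs only on the right-hand side of the constraints, each of the finitely many basic solutions is an affine function of $K$. Each is thus feasible for all large $K$, or infeasible for all large $K$.

For large $K$, then, $\Phi$ is the maximum of a fixed finite family of functions $(a_1K+a_2)/(a_3K+a_4)$. Distinct functions of this form agree at only finitely many points, so $\Phi$ eventually equals one of them. If $s>0$, this function is unbounded, so $a_3=0$, and the bounds above give $\Phi=sK+b$ with $b\ge0$. If $s=0$, it is bounded, and so it approaches its limit $\rho$ at rate $O(1/K)$. □

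**Example 3** *In the running example of [18], the sets $T(\cdot)$ of the two alternatives are $\{(0,1)\}$ and $\{(\frac1{20},\frac15)\}$. For one order of the alternatives, $s=\frac1{20}$ and $\Phi(\kappa)=\frac{\kappa^2}{20}+\frac15$. For the other, $s=0$ and $\rho=5$.*

## 7 The Cost of Computation

Once the extreme points are listed, Theorem 4 computes $\rho$ with one linear program for each of them. We now ask what can be done starting from $\Lambda$ itself. Let $N$ be the length of the rational input $(A,\Lambda)$.

We use two known consequences of standard hypotheses.

- Under the Strong Exponential Time Hypothesis (SETH), for no $\epsilon>0$ can Hitting Set on $n$ elements be solved in time $(2-\epsilon)^n$ times a polynomial in the input length [6].
- Under the Exponential Time Hypothesis (ETH), there is $\delta>0$ such that Subset Sum with $n$ integers of $O(n)$ bits cannot be solved in time $O(2^{\delta n})$. This follows from the sparsification lemma [11] and the textbook reduction from 3-SAT [15].

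**Theorem 5** *For weighted average models:*

*(i) Deciding whether $\rho=\infty$ is NP-complete. It can be done in time $2^pN^{O(1)}$ but, under SETH, not in time $(2-\epsilon)^pN^{O(1)}$ for any $\epsilon>0$.*

*(ii) The value $\rho$ can be computed in time $N^{O(p)}$. Under ETH, whether $\rho\le1$ cannot be decided in time $g(p)N^{o(p)}$ for any function $g$, even given that $\rho\le2$.*

*All the hardness statements hold with just two alternatives.*

**Proof:** (i) Given $Y$, membership in $\mathrm{NO}(Y)$ can be tested with $|A|$ linear programs. Condition (c) of Theorem 2 therefore gives membership in NP, and the upper bound.

For hardness, take a non-empty family $\mathcal H$ of non-empty subsets of $[n]$, and a positive integer $k<n$. Use objectives $0,1,\dots,n$, with inputs
$$w_i\le w_0\quad(i\in[n]),\qquad\sum_{i\in H}w_i\ge w_0\quad(H\in\mathcal H).$$
The alternatives are $\alpha=(0,1,\dots,1)$ and $\gamma=(k+\frac12,0,\dots,0)$.

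Every compatible $w$ has $w_0>0$. Some compatible $w$ vanishes on $Y$ exactly when $0\notin Y$ and $S=[n]\setminus Y$ meets every member of $\mathcal H$. In that case, the minimum of $(\gamma-\alpha)\cdot w/w_0$ over such $w$ is $k+\frac12-|S|$, attained at $\mathbf 1_{S\cup\{0\}}$. Thus some $Y$ has $\gamma\in\mathrm{NO}(Y)$ and $\alpha\notin\mathrm{NO}(Y)$ exactly when $\mathcal H$ has a hitting set of size at most $k$.

The vector $w=\mathbf 1$ shows that $\gamma$ is not necessarily optimal. If $\alpha$ is necessarily optimal, which a linear program detects, then there is no such hitting set, and we output a fixed negative instance. Since $p=n+1$, both lower bounds follow.

(ii) There are $N^{O(p)}$ candidate extreme points, so Theorem 4 gives the upper bound.

For the lower bound, take finite non-empty sets of integers $X_1,\dots,X_k$. Call $(a_1,\dots,a_k)\in X_1\times\dots\times X_k$ a *solution* if $\sum_ia_i=0$. We may assume that $\sum_i\min X_i\le0\le\sum_i\max X_i$, since otherwise there is no solution. We build an instance with $p=4k+1$ in which $\rho>1$ exactly when a solution exists.

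*The instance.* Let $P$ be the set of $(x,y,z,t)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^k\times\mathbb R$ such that
$$(x_i,y_i)\in\operatorname{conv}\{(a,a^2):a\in X_i\}\quad(i\in[k]),\qquad\sum_ix_i=0,$$
$$0\le z_i\le y_i-2ax_i+a^2\quad(i\in[k],\ a\in X_i),$$
$$-1\le t\le1,\qquad t\le\tfrac12+\sum_iz_i .$$
The first condition says that $(x_i,y_i)=(\mathbb E U_i,\mathbb E U_i^2)$ for some random variable $U_i$ with values in $X_i$. Then $y_i-2ax_i+a^2=\mathbb E(U_i-a)^2\ge0$. Hence $P$ is a non-empty polytope, defined by $O(\sum_i|X_i|)$ inequalities.

Let $B=2+4\max_{i}\max_{a\in X_i}a^2$, which exceeds the absolute value of every co-ordinate of every point of $P$. Define
$$\pi(x,y,z,t)=(B\mathbf 1+x,\ B\mathbf 1-x,\ B\mathbf 1+y,\ B\mathbf 1-z,\ B-t)\in\mathbb R^{4k+1}_+.$$
The compatible vectors are to be those of the form $w=q\,\pi(\xi)$, with $q>0$ and $\xi\in P$. Both $q=(w_1+w_{k+1})/(2B)$ and $q\xi$ are linear functions of $w$. So we obtain $\Lambda$ in polynomial time by homogenising the inequalities of $P$, and adding the equations $w_i+w_{k+i}=2Bq$ for $i\in[k]$.

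Choose $A=\{\alpha,\gamma\}$ so that $(\alpha-\gamma)\cdot w$ is the linear function $qt$. For $w=\pi(x,y,z,t)$, we then have $D_w(\alpha)=\max(-t,0)$ and $D_w(\gamma)=\max(t,0)$. Both $t=-1$ and $t=\frac12$ occur, so neither alternative is necessarily optimal.

If such a $w$ has $t<0$, replacing $t$ by $\frac12$ gives a compatible $v\le w$ with $D_w(\alpha)\le2D_v(\gamma)$. By (1), $\rho\le2$.

*If there is no solution, then $\rho\le1$.* Take any $(x,y,z,t)\in P$, with image $w$ under $\pi$. Let $\bar z_i=\min_{a\in X_i}\mathbb E(U_i-a)^2$, attained at $a_i$. Since $U_i-a_i$ is an integer,
$$\sum_i\bar z_i\ \ge\ \sum_i\mathbb E|U_i-a_i|\ \ge\ \sum_i|x_i-a_i|\ \ge\ \Big|\sum_ia_i\Big|\ \ge\ 1 .$$
So $v=\pi(x,y,\bar z,1)$ is compatible. It satisfies $v\le w$ and $D_v(\gamma)=1\ge D_w(\alpha)$. By (1), $\rho\le1$.

*If there is a solution, then $\rho>1$.* Given a solution $(a_i)$, let $w$ be the image of the point with $x_i=a_i$, $y_i=a_i^2$, $z=\mathbf 0$ and $t=-1$. Suppose that $\rho\le1$. Then $1/(w\cdot\sigma)\le MR_\sigma(\alpha)\le MR_\sigma(\gamma)$ for all $\sigma$. Theorem 1(ii) and Proposition 5 give some $v\in\operatorname{conv}T(\gamma)$ with $v\le w$.

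Write $v=q\,\pi(x',y',z',t')$. Every member of $T(\gamma)$ has dot product $1$ with $\alpha-\gamma$, so $qt'=1$. Adding co-ordinates $1$ and $k+1$ of $v\le w$ gives $q\le1$. Since $t'\le1$, we get $q=t'=1$. The inequality $v\le w$ now forces $x'_i=a_i$ and $y'_i\le a_i^2$. Hence $z'_i\le y'_i-a_i^2\le0$ for all $i$, and so $t'\le\frac12$, a contradiction.

*Running time.* Split a Subset Sum instance with $n$ integers into $k$ nearly equal groups. Let $X_i$ be the set of subset sums of group $i$, and subtract the target from each member of $X_1$. The resulting instance has $N\le2^{\lceil n/k\rceil}n^{O(1)}$. For a large enough fixed $k$, an algorithm with running time $g(p)N^{o(p)}$ would solve Subset Sum in time $O(2^{\delta n})$, contradicting ETH. □

## 8 Summary and Discussion

We have determined when, and how fast, a change of units can separate two max regrets, for polynomial models with non-negative coefficients and for concave GAI models. The results also apply to the relative max regret of [18], the ratio of max regret to minimax regret. When no alternative is necessarily optimal, its worst value over $[1/\kappa,\kappa]^p$ is the maximum of $\Phi(\kappa)$ over $\gamma\in A$.

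The growth rate affects how a finding of unboundedness should be read. For weighted averages and concave models, there is only one possible rate in each case. For multilinear models, Corollary 1 shows that an unbounded ratio can grow extremely slowly, so the exponent is the more informative quantity.

Some condition such as concavity is needed for growth rates to be of interest in GAI models. If the factors are merely non-decreasing, the class is preserved by all increasing bijections of the axes. The max regret then depends only on the position of each $\sigma_i$ among the finitely many data values, and so takes finitely many values, possibly including infinity.

Two questions remain open. Outside the weighted average case, we have shown that the leading constant $c$ exists, but have no closed formula for it. Also, our results do not cover multilinear models with negative interaction terms, which are monotone only on part of the orthant. For those models a rescaling changes the set of admissible utility functions as well as their normalisation.
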